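# Uniqueness conditions for constraint-based probabilistic models with sparse or uniform priors

Claude

*Autonomous unpublished manuscript*

**Abstract** A *CBPM (constraint-based probabilistic model)* is a product distribution conditioned on a knowledge base *KB*. In an infinite domain it may depend on the order in which ground instances of formulas are imposed. For variables with finitely many values and two types of prior, we determine which constraint languages exclude this dependence. First suppose that constraints have at most $r$ arguments, that they hold when every argument takes a default value, and that the prior odds against the default are at most $(\ln 2)/r$. We prove that every *KB* over a language has a unique CBPM if and only if the language is *weakly separable*, as conservation laws are. A variable may occur in infinitely many constraints. We then prove that, in the same setting, the probability of a finite *KB* has a deterministic fully polynomial approximation scheme if the language is weakly separable, and is #BIS-hard to approximate otherwise. Finally, for the uniform prior and languages containing equality, we characterize uniqueness by the existence of a Mal'tsev polymorphism that is bijective in its first argument.

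**Keywords** Probabilistic model · Constraint · Infinite domain · Uniqueness · Approximate counting

## 1 Introduction

Consider independent ground atoms with a prior $P_c(\cdot)$, and a knowledge base *KB* that they are required to satisfy. Sato et al. (2011) call $P_c(\cdot\mid KB)$ a *CBPM* and show that it covers both generative and log-linear models. When the Herbrand universe is infinite, $P_c(KB)$ is typically zero. They then condition on growing finite parts of *KB* and extract a convergent subsequence. Two of the problems they leave open are to say when this limit is unique, and to compute $P_c(KB)$, which their learning algorithm needs, for large finite *KB*.

A small calculation shows what is at stake. Let every atom be true with odds $\lambda<1$, and let $F_{m,n}$ consist of the instances of a formula in which $x$ ranges over the first $m$ terms and $y$ over the first $n$. For $\neg p(x)\vee\neg q(y)$ we have

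$$P_c(p(0)\mid F_{m,n})=\frac{\lambda(1+\lambda)^{m-1}}{(1+\lambda)^m+(1+\lambda)^n-1}.$$

This tends to $\lambda/(1+\lambda)$ if $m-n\to\infty$ and to $0$ if $n-m\to\infty$, however small $\lambda$ is. For the formula $p(x)\oplus p'(x)\Leftrightarrow q(y)\oplus q'(y)$, where $\oplus$ is exclusive-or, we have instead

$$P_c(p(0)\mid F_{m,n})=\frac{\lambda^2(1+\lambda^2)^{m+n-1}+\lambda(2\lambda)^{m+n-1}}{(1+\lambda^2)^{m+n}+(2\lambda)^{m+n}}\longrightarrow\frac{\lambda^2}{1+\lambda^2}.$$

In both cases every atom interacts with infinitely many others, so conditions of local finiteness apply to neither. The difference lies in the truth tables.

In this paper we identify the property of a truth table that makes the difference. Our main setting is a natural one for abduction: atoms are rarely true, and the general rules hold when all atoms are false. The property is *weak separability*, introduced by Marx (2005) in parameterized complexity. In this setting it governs both problems above.

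- Weakly separable formulas give a unique limit however they are combined. A bounded number of other constraints per atom may be added if the prior is correspondingly sparser. The limit depends only on the prior and on the models in which finitely many atoms are true (Theorem 1).
- Every other truth table gives a one-formula *KB* with more than one limit (Theorem 2).
- For finite *KB*, $P_c(KB)$ can be approximated in polynomial time in the weakly separable case. Otherwise the task is at least as hard as approximately counting independent sets in bipartite graphs (Theorems 3 and 4).

We also classify, for the uniform prior, the languages containing equality that guarantee uniqueness (Theorem 5). All results hold for variables with any finite number of values. Throughout, a ground instance of a formula is imposed as one unit. For clauses this is the convention of Sato et al.

Section 2 gives definitions. Section 3 treats uniqueness for sparse priors and applies it to statistical abduction. Section 4 deals with probability computation and Sect. 5 with the uniform prior. Related work is discussed in Sect. 6, and Sect. 7 concludes.

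## 2 CBPMs over constraint languages

### 2.1 Limits and uniqueness

Let $D$ be a finite set of at least two values and $\mathcal V$ a countable set of variables. In the Boolean case $D=\{0,1\}$ and $\mathcal V$ is the Herbrand base. A *prior* $P_c$ is a product measure on $D^{\mathcal V}$ giving every value of every variable positive probability. We write $X_v$ for the value of $v$. A *ground formula* is an event determined by finitely many variables.

A *constraint* $R(v_1,\dots,v_k)$ states that $(X_{v_1},\dots,X_{v_k})$ belongs to a relation $R\subseteq D^k$. The variables need not be distinct. A *knowledge base* is a countable set of constraints that has a model. It is *over* a *language* $\Gamma$, i.e. a finite set of relations, if it uses only relations in $\Gamma$. A quantifier-free first-order formula stands for the set of its ground instances.

A *CBPM of KB* is a probability measure which is the limit, on all ground formulas, of $P_c(\cdot\mid F_n)$ for some finite sets $F_1\subseteq F_2\subseteq\cdots$ with union *KB*. By a diagonal argument every such sequence has a convergent subsequence (Sato et al. 2011, Theorem 4). It follows that the CBPM is unique if and only if $P_c(\varphi\mid F)$ converges for every ground formula $\varphi$ as $F$ runs through the finite subsets of *KB*, directed by inclusion. We then denote it by $P_c^\infty(\cdot\mid KB)$.

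### 2.2 Sparse priors and weak separability

Fix a *default value* $0\in D$. The *odds* of a value $a\ne0$ at $v$ are

$$\lambda_{v,a}=\frac{P_c(X_v=a)}{P_c(X_v=0)}.$$

The prior is *$\lambda$-sparse* if $\sum_{a\neq0}\lambda_{v,a}\le\lambda$ for every $v$.

The *support* $\operatorname{supp}x$ of a tuple or assignment $x$ is the set of its nonzero positions. If $x$ and $y$ have disjoint supports, $x+y$ denotes the tuple that combines their nonzero entries. A relation $R$ is *0-valid* if it contains the zero tuple. Every clause with a negative literal is 0-valid.

A 0-valid relation $R$ is *weakly separable* (Marx 2005; Bulatov and Marx 2014) if, for all $x,y$ with disjoint supports and $x\in R$,

$$x+y\in R\iff y\in R.\tag{1}$$

A constraint or a language has one of these properties when its relations do.

The solution set of a system of homogeneous linear equations, over the integers or modulo a number, is weakly separable. Examples are equivalences such as $friend(x,y)\Leftrightarrow friend(y,x)$, even parity checks, and the balance of production and consumption at a node of a possibly cyclic reaction network. The clauses $\neg p\vee\neg q$ and $p\Rightarrow q$ are not weakly separable. It therefore matters that an equivalence is imposed as one constraint.

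We call two distinct variables *linked* if they occur together in a constraint of *KB* that is *not* weakly separable.

## 3 Sparse priors in infinite domains

In Sects. 3.1 and 3.2, *KB* consists of 0-valid constraints of arity at most $r$, where $r\ge2$, and each variable is linked to at most $\Delta$ others. Weakly separable constraints may occur without limit. Put

$$\rho(r,\Delta)=\max\left\{\varepsilon\left(\frac{1-\varepsilon}{1+\varepsilon}\right)^{\Delta}\ \middle|\ 0\le\varepsilon\le1-2^{-1/(r-1)}\right\}.$$

The inequality $1-e^{-s}\ge s/(1+s)$ and the choice $\varepsilon=1/(2(r+\Delta))$ give, respectively,

$$\rho(r,0)=1-2^{-1/(r-1)}>\frac{\ln2}{r},\qquad \rho(r,\Delta)>\frac1{6(r+\Delta)}.$$

Fix a maximizing $\varepsilon$, and write $\rho=\rho(r,\Delta)$ and $\kappa=(1+\varepsilon)/(1-\varepsilon)$. Then $0<\varepsilon\le1/2$ and

$$\rho\kappa^\Delta=\varepsilon,\qquad \sum_{j=1}^{r-1}\varepsilon(1-\varepsilon)^{-j}=(1-\varepsilon)^{-(r-1)}-1\le1.\tag{2}$$

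### 3.1 Partition functions

We replace the odds by complex numbers $z_{v,a}$, and put $z^y=\prod_{v\in\operatorname{supp}y}z_{v,y(v)}$ for a finitely supported assignment $y$. Let $F$ be any subset of *KB*, finite or not. For a finitely supported $w$ and a finite $U\subseteq\mathcal V$ disjoint from $\operatorname{supp}w$, define

$$Z(U,w)=\sum_{\substack{\operatorname{supp}y\subseteq U\\ w+y\,\models F}}z^y,\qquad Z(U)=Z(U,0).$$

Let $b(U,w)$ be the number of variables in $U$ linked to a variable in $\operatorname{supp}w$. Let $[v\mapsto a]$ be the assignment whose only nonzero value is $a$ at $v$. We need three identities.

First, splitting the sum according to the value of $v\in U$ gives

$$Z(U,w)=Z(U-v,w)+\sum_{a\ne0}z_{v,a}\,Z(U-v,\,w+[v\mapsto a]).\tag{3}$$

Second,

$$Z(U,w)=Z(U)\qquad\text{if } b(U,w)=0\text{ and }w\models F.\tag{4}$$

To see this, let $\operatorname{supp}y\subseteq U$ and $\gamma\in F$. We claim that $w+y\models\gamma$ if and only if $y\models\gamma$. If $\gamma$ is weakly separable, this is (1). If $\gamma$ has no variable in $\operatorname{supp}w$, it is trivial. In the remaining case $\gamma$ has no variable in $U$, because $b(U,w)=0$. On the variables of $\gamma$ we then have $w+y=w$ and $y=0$, and both satisfy $\gamma$.

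Third, suppose $w$ violates some $\gamma\in F$. Let $v_1,\dots,v_m$ be the variables of $\gamma$ that lie in $U$, and put $U_j=U\setminus\{v_1,\dots,v_j\}$. Being 0-valid, $\gamma$ has a variable in $\operatorname{supp}w$, so $m\le r-1$. Since $Z(U_m,w)=0$, applying (3) $m$ times gives

$$Z(U,w)=\sum_{j=1}^m\sum_{a\ne0}z_{v_j,a}\,Z(U_j,\,w+[v_j\mapsto a]).\tag{5}$$

Identity (5) examines only one violated constraint, and (4) discards all the satisfied ones at once. This is why the number of weakly separable constraints plays no role below.

**Lemma 1** *Suppose $\sum_{a\ne0}|z_{v,a}|\le\rho$ for every $v$. Then for all $U,w$ as above and $v\in U$,*

$$|Z(U)-Z(U-v)|\le\varepsilon|Z(U-v)|,\qquad |Z(U,w)|\le\kappa^{b(U,w)}|Z(U)|.$$

*In particular $Z(U)\neq0$.*

*Proof* We use induction on $|U|$. For $U=\emptyset$ we have $Z(\emptyset)=1$ and $Z(\emptyset,w)\in\{0,1\}$.

Let $U\ne\emptyset$. By (3) with $w=0$ and the induction hypothesis,

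$$|Z(U)-Z(U-v)|\le\rho\kappa^\Delta|Z(U-v)|=\varepsilon|Z(U-v)|.$$

Hence $Z(U)\ne0$, and removing $j$ variables from $U$ multiplies $|Z(U)|$ by at most $(1-\varepsilon)^{-j}$.

Put $b=b(U,w)$. If $b>0$, apply (3) to a variable $v\in U$ linked to $\operatorname{supp}w$. We have $b(U-v,w)=b-1$ and $b(U-v,w+[v\mapsto a])\le b-1+\Delta$. So

$$|Z(U,w)|\le\kappa^{b-1}(1+\rho\kappa^\Delta)|Z(U-v)|\le\kappa^b|Z(U)|.$$

If $b=0$ and $w\models F$, use (4). If $b=0$ and $w\not\models F$, use (5). Each term there has $b(U_j,w+[v_j\mapsto a])\le\Delta$, so by (2)

$$|Z(U,w)|\le\sum_{j=1}^m\rho\kappa^\Delta|Z(U_j)|\le\sum_{j=1}^{r-1}\varepsilon(1-\varepsilon)^{-j}|Z(U)|\le|Z(U)|.\qquad\square$$

### 3.2 Uniqueness

Now put $z_{v,a}=t\lambda_{v,a}$. Each $Z(U)$ is a polynomial in $t$ with constant term $1$, so

$$p(U,v)=\frac{Z(U-v)}{Z(U)},\qquad h(U,w)=\frac{Z(U,w)}{Z(U)}$$

are power series in $t$. The identities above become the following rules.

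**(R1)** $p(U,v)=\bigl(1+\sum_{a\ne0}z_{v,a}h(U-v,[v\mapsto a])\bigr)^{-1}$.

**(R2)** If some $v\in U$ is linked to $\operatorname{supp}w$, then
$$h(U,w)=p(U,v)\Bigl(h(U-v,w)+\sum_{a\ne0}z_{v,a}h(U-v,w+[v\mapsto a])\Bigr).$$

**(R3)** If $b(U,w)=0$ and $w\models F$, then $h(U,w)=1$.

**(R4)** If $b(U,w)=0$ and $w$ violates $\gamma\in F$, then in the notation of (5)
$$h(U,w)=\sum_{j=1}^m\sum_{a\ne0}z_{v_j,a}\,h(U_j,w+[v_j\mapsto a])\prod_{i=1}^jp(U_{i-1},v_i).$$

We say that a statement holds *for all large* $(F,U)$ if there are finite sets $F^*\subseteq KB$ and $U^*\subseteq\mathcal V$ such that it holds whenever $F^*\subseteq F\subseteq KB$ and $U\supseteq U^*$ is finite.

**Lemma 2** *Let $W\subseteq\mathcal V$ be finite, $\operatorname{supp}w\subseteq W$, $v\notin W$ and $k\ge0$. Modulo $t^k$, each of $h(U\setminus W,w)$ and $p(U\setminus W,v)$ has the same value for all large $(F,U)$. These values are computed by recursions with at most $r|D|$ subcalls per call, of depth at most $(\Delta+2)k+\Delta|\operatorname{supp}w|$ for $h$ and $(\Delta+2)k$ for $p$.*

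*Proof* Use the rules to compute modulo $t^k$. A quantity multiplied by some $z_{v,a}$ is needed only modulo $t^{k-1}$, and nothing is needed when $k=0$. Give the task of computing $h(U,w)$ modulo $t^k$ the rank $(\Delta+2)k+b(U,w)$. Give the corresponding task for $p$ the rank $(\Delta+2)k-1$. Adding a variable to $\operatorname{supp}w$ increases $b$ by at most $\Delta$ and is accompanied by a decrease of $k$. So every rule calls only tasks of lower rank, and the bounds follow.

Run this recursion formally with *KB* in place of $F$ and $\mathcal V\setminus W$ in place of $U\setminus W$. The run is finite. Let $F^*$ consist of the constraints selected in (R4). Let $U^*$ contain $W$, all variables mentioned in the run, and all variables linked to them.

If $F\supseteq F^*$ and $U\supseteq U^*$, every step of the run is a valid step for $(F,U)$. Indeed the selected constraints belong to $F$, and an assignment that satisfies *KB* also satisfies $F$. $\square$

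**Theorem 1** *Let KB consist of 0-valid constraints of arity at most $r$, with each variable linked to at most $\Delta$ others. Let the prior be $\lambda$-sparse with $\lambda<\rho(r,\Delta)$. Then KB has a unique CBPM. It is determined by the prior and the set of finitely supported models of KB. A ground formula has probability one if and only if it is true in all of these models.*

*Proof* Fix a finite set $W$ and an assignment $w$ with $\operatorname{supp}w\subseteq W$. Let $\varphi$ be the event that $X$ agrees with $w$ on $W$. For finite $U\supseteq W$ put

$$f_{F,U}(t)=\frac{z^w\,Z(U\setminus W,w)}{Z(U)}.$$

If $F$ is finite and $U$ contains its variables, then $f_{F,U}(1)=P_c(\varphi\mid F)$.

The function $f_{F,U}$ is the product of $z^w$, $h(U\setminus W,w)$ and $|W|$ factors $p$. By Lemma 2, its $i$-th Taylor coefficient has one value $c_i$ for all large $(F,U)$.

Put $T=\rho/\lambda>1$. By Lemma 1, $f_{F,U}$ is analytic on $|t|\le T$ and is bounded there by

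$$(\rho\kappa^\Delta)^{|\operatorname{supp}w|}(1-\varepsilon)^{-|W|}\le2^{|W|}.$$

Cauchy's estimate bounds its $i$-th coefficient, and hence $|c_i|$, by $2^{|W|}T^{-i}$. So for every $k$ and all large $(F,U)$,

$$\Bigl|f_{F,U}(1)-\sum_{i<k}c_i\Bigr|\le\frac{2^{|W|}\,T^{-k}}{1-T^{-1}}.\tag{6}$$

Thus $P_c(\varphi\mid F)$ converges to $\sum_ic_i$. Every ground formula is a finite disjoint union of such events $\varphi$, so the CBPM is unique.

Since (6) also applies to $F=KB$, we have

$$P_c^\infty(\varphi\mid KB)=\lim_Uf_{KB,U}(1).\tag{7}$$

The right-hand side involves only the odds and the finitely supported models. It is zero if none of these models satisfies $\varphi$.

Conversely, let $w$ be a finitely supported model that satisfies a given ground formula. Choose $W$ to contain the variables of that formula, $\operatorname{supp}w$, and all variables linked to $\operatorname{supp}w$. Then $h(U\setminus W,w)=1$ by (R3), and each factor $p$ is at least $1/(1+\varepsilon)$ at $t=1$. So the limit (7) is positive. Hence a ground formula has positive probability exactly when some finitely supported model satisfies it. Applying this to negations proves the last claim. $\square$

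In finite domains, probability one coincides with logical consequence, and equivalent knowledge bases define the same distribution (Sato et al. 2011, Proposition 1). Within its hypotheses, Theorem 1 carries both facts to infinite domains, with consequence taken over finitely supported models.

### 3.3 The converse

We next show that the first example of Sect. 1 can be reproduced with any 0-valid relation that violates (1).

**Theorem 2** *Let $R$ be a 0-valid relation of arity $k\le r$ that is not weakly separable. After reordering its arguments, there is an $\ell$ with $0<\ell<k$ such that the single formula*

$$R\bigl(q_1(x),\dots,q_\ell(x),\,q_{\ell+1}(y),\dots,q_k(y)\bigr)$$

*has more than one CBPM over an infinite Herbrand universe. This holds for every $\rho(r,0)$-sparse prior that depends only on the symbols $q_1,\dots,q_k$.*

*Proof* Both tuples in a counterexample to (1) are nonzero. We can therefore split the arguments into two nonempty groups and find tuples $u^*,v^*$ on these groups such that

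$$(u^*,0)\in R,\qquad\text{and exactly one of }(0,v^*),\ (u^*,v^*)\text{ is in }R.\tag{8}$$

The ground instances of the formula are $R(A_i,B_j)$ for $i,j\ge1$. Under the prior, the tuples $A_i$ and $B_j$ are independent, with laws $\alpha$ and $\beta$ respectively. Each has at most $r-1$ entries, so

$$\alpha(0),\ \beta(0)\ \ge\ (1+\rho(r,0))^{-(r-1)}>(1-\rho(r,0))^{r-1}=\tfrac12.$$

Write $N(v)=\{u\mid(u,v)\in R\}$ and $M(u)=\{v\mid(u,v)\in R\}$. Let $\alpha^*=\max_v\alpha(N(v))$. Since $0\in N(0)$, we have $\alpha^*>1/2$. Consequently every set of $\alpha$-measure $\alpha^*$ contains $0$.

Let $F_{m,n}$ consist of the instances with $i\le m$ and $j\le n$. Given $F_{m,n}$, the probability that $(B_1,\dots,B_n)=(v_1,\dots,v_n)$ is proportional to

$$\alpha\Bigl(\bigcap_{j\le n}N(v_j)\Bigr)^m\prod_{j\le n}\beta(v_j).$$

Given these values, $A_1,\dots,A_m$ are independent, each with the law $\alpha$ conditioned on the intersection.

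Fix $n$ and let $m\to\infty$. Only intersections of measure $\alpha^*$ survive. As $\alpha$ is strictly positive, the limit measure $\mu_n$ has two properties. Almost surely $N(B_1)=\dots=N(B_n)\ni0$. Moreover, given $B_1$, the $A_i$ are independent with law $\alpha(\cdot\mid N(B_1))$.

Suppose there is a unique CBPM $\mu$. Then $\mu_n\to\mu$. The two properties are linear identities between probabilities of ground formulas, so they pass to $\mu$. Hence, $\mu$-almost surely, the set of values $S=\{A_1,A_2,\dots\}$ contains $0$ and equals $N(B_j)$ for every $j$. Taking the limits in the other order shows that, almost surely, $S'=\{B_1,B_2,\dots\}$ contains $0$ and equals $M(A_i)$ for every $i$.

Take an outcome for which both statements hold. From $0\in S'$ we get $S=N(0)$, so $u^*\in S$. Since also $0\in S$, we get $M(u^*)=S'=M(0)$. This contradicts (8). $\square$

Theorem 1 with $\Delta=0$ and Theorem 2 together give the classification.

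**Corollary 1** *Let $\Gamma$ be a 0-valid language of arity at most $r$, and let $0<\lambda<1-2^{-1/(r-1)}$. Every KB over $\Gamma$ has a unique CBPM for every $\lambda$-sparse prior if and only if $\Gamma$ is weakly separable.*

The bound on $\lambda$, which exceeds $(\ln2)/r$, is optimal up to a constant factor.

**Proposition 1** *For $r\ge3$ and $\lambda>1/(r-1)$, there is a weakly separable Boolean formula of arity $r$ that has more than one CBPM when all odds equal $\lambda$.*

*Proof* Take $q(x)=q(f_1(x))+\dots+q(f_{r-1}(x))$, with integer addition, over the terms built from $0,f_1,\dots,f_{r-1}$. Regard the terms as a tree with root $0$, and impose the instances at the inner nodes of a finite subtree. In a model, the true atoms of the subtree form either the empty set or one path from the root to a leaf.

If the subtree is complete to depth $n_i$ below $f_i(0)$, the paths through $f_i(0)$ have total weight $\lambda^2((r-1)\lambda)^{n_i}$. Take $n_i=2n$ and all other depths equal to $n$. Then the probability of $q(f_i(0))$ tends to one. These events are mutually exclusive for $i=1,2$. $\square$

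### 3.4 Statistical abduction

Facts, observations and positive disjunctions are not 0-valid. Finitely many ground ones can nevertheless be added.

**Corollary 2** *Under the hypotheses of Theorem 1, let $O$ be a ground formula that is true in some finitely supported model of KB. Then $KB\cup\{O\}$ has a unique CBPM, namely $P_c^\infty(\cdot\mid KB)$ conditioned on $O$.*

*Proof* We have $P_c(\varphi\mid F\cup\{O\})=P_c(\varphi\wedge O\mid F)/P_c(O\mid F)$. Both terms converge by Theorem 1, and the denominator has a positive limit. $\square$

For example, suppose that an effect has exactly one cause, which is either a local source or an effect at one of two upstream sites:

$$\mathit{effect}(x)=\mathit{source}(x)+\mathit{effect}(f(x))+\mathit{effect}(g(x)).$$

Let all odds equal $\lambda<\rho(4,0)\approx0.206$. Here $P_c(KB)=0$, and the observation $\mathit{effect}(0)$ has infinitely many explanations. The nonempty finitely supported models are the paths from $0$ to a source. There are $2^n$ of them with the source at depth $n$, each of weight $\lambda^{n+2}$. By (7), the observation has probability $\lambda^2/(1-\lambda)^2$. Given the observation, the source lies at depth $n$ with probability $(1-2\lambda)(2\lambda)^n$.

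## 4 Probability computation

### 4.1 Approximation by truncated recursion

The recursion that proved uniqueness is also an algorithm.

**Theorem 3** *Fix $D$, $r$, $\Delta$ and $\lambda<\rho(r,\Delta)$. Given a finite KB as in Theorem 1, a rational $\lambda$-sparse prior and $0<\delta<1$, one can compute $P_c(KB)$ within relative error $\delta$ deterministically, in time polynomial in the input size and $1/\delta$.*

*Proof* Let the variables be $v_1,\dots,v_n$. Put $V_i=\{v_i,\dots,v_n\}$ and $F=KB$. At $t=1$,

$$P_c(KB)=Z(V_1)\prod_{i=1}^nP_c(X_{v_i}=0),\qquad Z(V_1)^{-1}=\prod_{i=1}^np(V_i,v_i).$$

By Lemma 1, each $p(V_i,v_i)$ is at least $2/3$ at $t=1$ and has modulus at most $2$ on $|t|\le\rho/\lambda$. As in (6), its first $k=O(\log(n/\delta))$ coefficients determine its value at $t=1$ within relative error $\delta/(4n)$. This accuracy suffices for the product.

Lemma 2 computes these coefficients with $O((r|D|)^{(\Delta+2)k})=(n/\delta)^{O(1)}$ calls. Each call scans *KB* and performs arithmetic on polynomials of degree less than $k$. The coefficients have polynomial length. Indeed their denominators divide the $k$-th power of the product of the denominators of the odds, and Lemma 1 bounds their magnitudes. $\square$

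The method also applies to an infinite *KB* that satisfies the hypotheses of Theorem 1 and is given by finitely many first-order formulas, with one rational prior per symbol. By (6), the probability of a ground formula is computable to any precision once we can carry out the rules.

Linked variables are found by matching, because a logical variable left free by the match would produce infinitely many of them. To find an instance violated by $w$, it suffices to instantiate each logical variable either with a subterm occurring in $\operatorname{supp}w$ or with one fixed ground term not occurring there. All terms of the latter kind have the same effect, since every atom containing one has the value $0$.

### 4.2 Hardness

Let #BIS be the problem of counting the independent sets of a bipartite graph. No fully polynomial randomized approximation scheme (FPRAS) is known for it, and it is a standard benchmark for hardness (Dyer et al. 2004).

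**Theorem 4** *Fix $\lambda>0$ and a 0-valid language $\Gamma$ that is not weakly separable. If $P_c(KB)$ has an FPRAS on inputs consisting of a finite KB over $\Gamma$ and a rational $\lambda$-sparse prior, then #BIS has an FPRAS.*

*Proof* Approximating $P_c(KB)$ is equivalent to approximating $Z$, the total weight of the models in terms of odds. We use odds at most $\min(\lambda,1)/2$ and allow some of them to be zero. Since $Z\ge1$, the zeros can afterwards be replaced by exponentially small positive numbers with negligible relative error.

Choose $R\in\Gamma$ and a counterexample $x,y$ to (1) for which $K=\operatorname{supp}(x+y)$ is smallest. Put $s=x+y$. A variable used at position $i\in K$ will be allowed only the values $0$ and $s_i$, called *off* and *on*. All other positions receive a variable fixed to $0$, which we may also use at positions in $K$.

Let $\mathcal R$ be the family of sets $I\subseteq K$ such that $R$ holds when exactly the positions in $I$ are on. By the minimality of $K$,

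$$I\in\mathcal R,\quad I\cap J=\emptyset,\quad I\cup J\subsetneq K\quad\Longrightarrow\quad(I\cup J\in\mathcal R\iff J\in\mathcal R).\tag{9}$$

Hence every member of $\mathcal R$ other than $K$ is a disjoint union of minimal nonempty members, which we call *blocks*.

Apply $R$ to fresh variables on a block $C$, with $0$ elsewhere. These variables must be all off or all on. They form a *$C$-switch*, whose odds of being on can be any sufficiently small positive rational.

We also use the fact that every rational number greater than one is a product of factors $1+\nu$ with arbitrarily small positive rationals $\nu$. This follows from the identity $\prod_{j=Lb}^{La-1}(1+1/j)=a/b$ for integers $a>b\ge1$ and $L\ge1$.

Let $G$ be a bipartite graph with $n$ vertices and $i(G)$ independent sets. We may assume that it has no isolated vertex.

*Case 1: $K\notin\mathcal R$.* The supports of $x$ and $y$ then belong to $\mathcal R$, so $K$ is a disjoint union of blocks $C_1,\dots,C_m$ with $m\ge2$. By (9), $R$ applied to one switch of each type says exactly that they are not all on.

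Give each left vertex a group of $C_1$-switches and each right vertex a group of $C_2$-switches, with odds $\nu$ satisfying $\prod(1+\nu)=2$ in each group. Call a group *active* if one of its switches is on. Its active states have total weight $1$. For each $j\ge3$, create one group of $O(L)$ $C_j$-switches whose active states have total weight $H=2^L-1$.

For every edge, impose $R$ on all choices of one switch from each of its two vertex groups and from each of the $m-2$ extra groups. If all extra groups are active, the constraints say that the active vertices form an independent set. Otherwise they hold automatically. Thus

$$Z=H^{m-2}\,i(G)+\bigl((H+1)^{m-2}-H^{m-2}\bigr)2^n.$$

For a suitable $L=O(n+\log(1/\delta))$, the ratio $Z/H^{m-2}$ is within relative error $\delta$ of $i(G)$.

*Case 2: $K\in\mathcal R$.* Choose $A\in\mathcal R$ maximal subject to $B=K\setminus A\notin\mathcal R$. Such sets exist, since $\operatorname{supp}x$ is one. Both $A$ and $B$ are nonempty.

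The set $B$ contains no nonempty member $J$ of $\mathcal R$. Otherwise (9) would give $A\cup J\in\mathcal R$ and $B\setminus J\notin\mathcal R$, contradicting maximality.

Split $A$ into blocks $C_1,\dots,C_m$. Apply $R$ to one switch of each type and to a tuple $Y$ of variables on $B$. By (9), this says that either $Y$ is all off, or $Y$ and all $m$ switches are on.

Call $Y$, together with private switches of types $C_2,\dots,C_m$, a *lamp*. We *wire* a lamp to a $C_1$-switch by imposing this constraint. Summing out a lamp wired to one or more switches gives a known constant, multiplied by $1+\nu$ if all those switches are on. Here $\nu$ can be any sufficiently small positive rational.

Give each right vertex a $C_1$-switch with fixed small odds $\mu$. Wire to it private lamps with $\prod(1+\nu)=1/\mu$, so that its two states have equal weight. Give each left vertex lamps with $\prod(1+\nu)=2$, each wired to the switches of all its neighbors. Up to a known factor,

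$$Z=\sum_{S}2^{\,|\{\text{left vertices whose neighbors all lie in }S\}|}=i(G),$$

where $S$ ranges over the sets of right vertices.

Both constructions have polynomial size. $\square$

So for 0-valid languages and the priors of Corollary 1, uniqueness in infinite domains and efficient approximation in finite domains hold for exactly the same languages, unless #BIS has an FPRAS.

## 5 The uniform prior

We now let every variable be uniformly distributed on $D$, and no longer assume 0-validity. We assume instead that the language contains equality on $D$. Sato et al. (2011) use such equality constraints to connect the factors of a log-linear model.

A map $m:D^3\to D$ is a *polymorphism* of $\Gamma$ if applying it coordinatewise to three tuples of any $R\in\Gamma$ gives a tuple of $R$. It is a *Mal'tsev operation* if $m(y,y,z)=z$ and $m(x,y,y)=x$ for all $x,y,z$.

**Theorem 5** *Let the prior be uniform and let $\Gamma$ be a language containing equality. The following are equivalent.*

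*(a) Every KB over $\Gamma$ has a unique CBPM.*

*(b) For every finite satisfiable set $F$ of constraints over $\Gamma$ and every finite $W\subseteq\mathcal V$, the marginal of $P_c(\cdot\mid F)$ on $W$ is uniform on the assignments that extend to models of $F$.*

*(c) $\Gamma$ has a Mal'tsev polymorphism $m$ such that $x\mapsto m(x,y,z)$ is a permutation of $D$ for all $y,z$.*

*When these conditions hold, logically equivalent knowledge bases over $\Gamma$ have the same CBPM, and a ground formula has probability one if and only if it is true in all models of KB.*

*Proof* (a) ⇒ (b). Write $F=F(\boldsymbol u,\boldsymbol v)$, where $\boldsymbol u$ lists $W$ and $\boldsymbol v$ lists the other variables of $F$. Let $f(w)$ be the number of values of $\boldsymbol v$ that satisfy $F$ when $\boldsymbol u=w$. Using disjoint copies of the variables, put

$$KB=\bigcup_{n\ge0}\Bigl(F(\boldsymbol u_n,\boldsymbol v_n)\cup\{\boldsymbol u_n=\boldsymbol u_{n+1},\ \boldsymbol v_n=\boldsymbol v_{n+1}\}\Bigr),$$

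where the equalities are coordinatewise.

Given all constraints that involve only indices up to $n$, the law of $\boldsymbol u_0$ is proportional to $f$. After adding $F(\boldsymbol u_{n+1},\boldsymbol v_{n+1})$ and $\boldsymbol u_n=\boldsymbol u_{n+1}$, it is proportional to $f^2$. Uniqueness forces these two laws to coincide. So $f$ is constant where it is nonzero.

(b) ⇒ (a). As $F$ grows, the set of assignments to $W$ that extend to models of $F$ decreases. By compactness it eventually equals the set of those that extend to models of *KB*. From then on the marginal is uniform on this set. This also proves the final statement of the theorem.

(c) ⇒ (b). Consider assignments to $W$ and the variables of $F$, and let $y,z$ be models of $F$. The coordinatewise map $x\mapsto m(x,y,z)$ is injective and takes models to models. It takes those agreeing with $y$ on $W$ to ones agreeing with $z$ on $W$. Exchanging $y$ and $z$ shows that the two sets have equal size.

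(b) ⇒ (c). Take $D^3$ as a set of variables. For each $R\in\Gamma$ of arity $k$ and all $x,y,z\in R$, impose the constraint

$$R\bigl((x_1,y_1,z_1),\dots,(x_k,y_k,z_k)\bigr).$$

The models of the resulting finite set $F$ are exactly the polymorphisms $D^3\to D$. They include the three projections $\pi_1,\pi_2,\pi_3$.

Let $W=\{(y,y,z)\mid y,z\in D\}$. Let $E$ be the set of equality constraints between the variables $(x,y,z)$ and $(x',y,z)$ with $x\ne x'$. For $E'\subseteq E$ and $i=2,3$, let $n_i(E')$ count the models of $F\cup E'$ that agree with $\pi_i$ on $W$. Both $\pi_2$ and $\pi_3$ are models of $F\cup E'$, so (b) gives $n_2(E')=n_3(E')$.

By inclusion and exclusion,

$$\sum_{E'\subseteq E}(-1)^{|E'|}\,n_i(E')$$

counts the polymorphisms that agree with $\pi_i$ on $W$ and are injective in their first argument. For $i=2$ this number is positive, because it counts $\pi_1$. It is therefore positive for $i=3$. We obtain a polymorphism $g$ such that $g(y,y,z)=z$ and every $g(\cdot,y,z)$ is a permutation.

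Put $\sigma_y=g(\cdot,y,y)$, a permutation that fixes $y$. Define

$$m(x,y,z)=g\bigl(\sigma_y^{-1}(x),y,z\bigr).$$

Since $\sigma_y^{-1}=\sigma_y^{|D|!-1}$, the map $m$ is a composition of polymorphisms and hence a polymorphism. It is a Mal'tsev operation and is bijective in $x$. $\square$

Condition (c) is decidable by a finite search. For $D=\{0,1\}$ it forces $m(x,y,z)=x\oplus y\oplus z$, so it says that every relation is defined by parity equations. For a finite group $D$, it holds for cosets of subgroups of $D^k$, with $m(x,y,z)=xy^{-1}z$.

## 6 Related work

To our knowledge, Corollary 1 and Theorem 5 are the first classifications of constraint languages by the uniqueness of their CBPMs. Sato et al. (2011) observe that uniqueness holds when $P_c(KB)>0$ and leave the case $P_c(KB)=0$ open. Singla and Domingos (2007) study a related notion, the uniqueness of Gibbs measures for infinite Markov logic networks. Their condition requires finitely many neighbors per atom and small weights on non-unit clauses. Theorem 1 allows hard constraints and infinitely many neighbors.

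Weak separability is due to Marx (2005) for Boolean relations and to Bulatov and Marx (2014) for larger sets of values. They use it to classify the parameterized complexity of finding a solution with a prescribed number of nonzero values. The branching on a violated constraint in (5) is a counting version of their bounded search for minimal solutions.

The closest analytic result we know is that of Barvinok and Regts (2019). They consider 0-1 solutions of homogeneous linear systems with at most $r$ variables per equation and at most $c$ equations per variable. They show that the partition function has no zeros when the weights have modulus at most a constant times $1/(r\sqrt c)$, and derive an approximation algorithm. With $\Delta=0$, Lemma 1 and Theorem 3 remove the dependence on $c$ and extend to all weakly separable relations.

When all degrees are bounded, Theorem 1 falls within the classical low-density theory of lattice gases. The induction on ratios of partition functions follows a method of Dobrushin and Shearer, surveyed by Scott and Sokal (2005). Turning a zero-free region into an algorithm by truncating a Taylor series is the method of Barvinok (2016) and Patel and Regts (2017). Large complete bipartite graphs were used to select maximal bicliques, as in Theorem 2, by Galanis et al. (2016) among others.

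Approximate counting has been classified for unweighted Boolean languages (Dyer et al. 2010), and when arbitrary unary weights are available (Chen et al. 2015). Sparse priors give a different boundary. For instance, the 0-1 equation $y=x_1+x_2$ is hard in both of those settings but is covered by Theorem 3.

Connections between uniformity and Mal'tsev operations were established by McKenzie (1982) in universal algebra and by Bulatov and Dalmau (2007) for exact counting. The inclusion and exclusion argument in Theorem 5 goes back to Lovász (1967). Dyer and Richerby (2013) used this technique to decide a weaker balance condition, which characterizes tractable exact counting.

## 7 Conclusion

We have determined which constraint languages guarantee a unique CBPM in two settings. For 0-valid languages and sparse priors the condition is weak separability. The same condition separates polynomial-time approximation of $P_c(KB)$ from #BIS-hardness. For the uniform prior and languages containing equality, the condition is a Mal'tsev polymorphism that is bijective in its first argument.

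These classifications concern languages, and an individual knowledge base outside them may still have a unique CBPM. We have not classified intermediate priors, sparse priors for languages that are not 0-valid, or the uniform prior without equality. The exact sparsity threshold for weakly separable languages also remains open. For $r\ge3$ it lies between $1-2^{-1/(r-1)}$ and $1/(r-1)$.
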